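# Finite Belief Games for Markov Games of Incomplete Information: Tight Worst-Case Bounds for Approximate Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Mac Dermed, Isbell and Weiss convert a Markov game of incomplete information (MGII) into a game over a continuum of beliefs, and leave open the error caused by discretizing it. We convert every MGII with discount factor $\gamma$ into a game with finitely many public belief states. This game always has an equilibrium. Given a shared random variable, each of its equilibria is an $\varepsilon$-equilibrium of the MGII in normalized utility. The conversion uses $O\big((\varepsilon\sqrt{1-\gamma})^{-d}\big)$ beliefs per state, where $d$ is the dimension of the belief space and the constant depends only on the number $K$ of joint signals. The bound is tight in the worst case. For every $d\ge1$, $\gamma\ge1/2$ and small $\varepsilon$, some MGII with $K=d+1$ requires this order of memory in every $\varepsilon$-equilibrium controller whose memory is public.

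## Introduction

Agents with private information must reason about what their actions reveal. MGIIs (Mac Dermed, Isbell, and Weiss 2011) keep this reasoning manageable: actions are public, and a player's latest signal summarizes its useful private information. The main result on MGIIs converts them into fully observable games whose state includes a common belief. That game has a continuum of states, it is not shown to have an equilibrium, and its discretization comes with no error bound.

In this paper we give a finite conversion and determine how large it must be. For rewards in $[0,1]$ and utilities normalized by $1-\gamma$, and with a shared random variable,

$$C_K\left(\frac{1}{\varepsilon\sqrt{1-\gamma}}\right)^{d}$$

beliefs per state suffice for an $\varepsilon$-equilibrium (Theorem 1). Here $d\le K-1$ is the dimension of the belief space. The bound does not depend on the transition probabilities or on the numbers of states and actions. It covers general-sum games with signaling and correlated types, and it needs no mixing or observability condition. In the worst case no controller with public memory, based on beliefs or not, improves the dependence on $\varepsilon$ or $\gamma$ (Theorem 2). Both results concern the size of the converted game and not the time needed to solve it.

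## Background: Models and Conversions

We first define MGIIs and their belief spaces, and then review earlier conversions. We write $o_{-i}$ for the components of a joint variable $o$ other than player $i$'s, $\mathrm{TV}$ for total variation distance, and $\mathrm{KL}$ for relative entropy.

### Markov Games of Incomplete Information

The model has $n$ players and the following components.

- $S$ is a finite set of public states.
- $A=\prod_iA_i$ is a finite set of joint actions.
- $O=\prod_iO_i$ is a finite set of joint signals, and $K=|O|$.
- $P(s',o'\mid s,o,a)$ is the transition function.
- $R_i(s,o,a)\in[0,1]$ is player $i$'s reward.
- $s^0\in S$ and $b^0\in\Delta(O)$ are the initial state and signal distribution.

Player $i$ observes and remembers the states, the past joint actions and its own signals. Its utility is $(1-\gamma)\mathbb E\sum_{t\ge0}\gamma^tR_i$, where $\gamma\in(0,1)$. We put $H=1/(1-\gamma)$. A hidden state of the world is modeled as the signal of a player with one action, called nature.

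A *prescription* $\sigma$ consists of maps $\sigma_i:O_i\to\Delta(A_i)$, and $\sigma(a\mid o)=\prod_i\sigma_i(a_i\mid o_i)$. It is *fully mixed* if all these probabilities are positive. A state $s$, a belief $b\in\Delta(O)$ and a prescription determine the joint law

$$b(o)\,\sigma(a\mid o)\,P(s',o'\mid s,o,a).\tag{1}$$

The *posterior* after an outcome $(a,s')$ of positive probability is the conditional law of $o'$ under (1). A pair $(s,b)$ is *reachable* if it arises from $(s^0,b^0)$ by finitely many such updates with fully mixed prescriptions.

Mac Dermed, Isbell, and Weiss require that old private signals be of no further use. We formalize their requirement as follows.

**Definition 1.** The *Markov property* holds at $(s,b)$ if, under (1) with any fully mixed $\sigma$ and for every player $i$, the variables $o_i$ and $o'_{-i}$ are conditionally independent given $(a,s',o_i')$. The game is a *MGII* if this property holds at every reachable pair.

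Examples include games with persistent and arbitrarily correlated types, games with independently evolving private types, and games with a hidden state and public observations.

### The Belief Space

A rounded belief must retain the Markov property, so we cannot round to arbitrary points of the simplex. Let $\mathcal B_s$ be the set of $b\in\Delta(O)$ that satisfy every homogeneous quadratic equation satisfied by all beliefs reachable at $s$. The *belief dimension* of the game is $d=\max_s\dim\mathcal B_s\le K-1$.

**Lemma 1.** *In a MGII, each $\mathcal B_s$ is cut out of $\Delta(O)$ by at most $K^2$ quadratic equations. If $b\in\mathcal B_s$, then the Markov property holds at $(s,b)$, and every posterior after $(a,s')$ under a fully mixed prescription lies in $\mathcal B_{s'}$. If all reachable beliefs are product distributions, then $d\le\sum_i(|O_i|-1)$.*

*Proof.* Quadratic forms in $K$ variables make up a vector space of dimension at most $K^2$, which gives the first claim.

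Fix $\sigma,a,s',i,o_i'$. The probabilities of the pairs $(o_i,o'_{-i})$ under (1) form a matrix that is linear in $b$. Conditional independence says that its $2\times2$ minors vanish. These minors are quadratic forms that vanish at reachable beliefs, so they vanish on $\mathcal B_s$.

The unnormalized posterior is $Lb$ for a linear map $L$. Let $F$ be a quadratic form that vanishes at the beliefs reachable at $s'$. If $b$ is reachable at $s$, then $Lb$ is zero or a multiple of a belief reachable at $s'$, so $F(Lb)=0$. Hence $F\circ L$ vanishes on $\mathcal B_s$, and posteriors lie in $\mathcal B_{s'}$.

Finally, $b$ is a product exactly when the $2\times2$ minors of each matrix $(b(o_i,o_{-i}))$ vanish. So if reachable beliefs are products, all members of $\mathcal B_s$ are products. ∎

### Earlier Conversions

Nayyar et al. (2014) give an exact conversion to a belief game when beliefs do not depend on strategies, an assumption that excludes signaling. Ouyang, Tavafoghi, and Teneketzis (2017) and Vasal, Sinha, and Anastasopoulos (2019) allow signaling by coupling strategies and belief updates in a fixed-point equation. Exact belief-based equilibria of this kind need not exist (Tang et al. 2023). Tang, Subramanian, and Teneketzis (2024) ask whether some strategy-dependent compression of history guarantees an equilibrium. Theorem 1 provides one for approximate equilibria of MGIIs with public randomization.

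The closest finite conversions with error bounds truncate the history. Liu and Zhang (2023) obtain quasi-polynomial bounds under an observability condition, and Sang and Maheshwari (2026) treat discounted games under forgetting conditions. Both work with strategy-independent beliefs, although they allow information structures that MGIIs do not. Truncation cannot in general handle persistent types, since old evidence about them remains relevant.

Interpolating between grid beliefs is classical for a single agent (Lovejoy 1991), as is the use of public randomization to obtain equilibria of stochastic games (Nowak and Raghavan 1992). We use both ideas. Memory lower bounds for inference go back to Hellman and Cover (1970). Braverman, Garg, and Woodruff (2020) prove related streaming bounds, and Berg, Ordentlich, and Shayevitz (2024) survey the area.

## Solving a MGII

A conversion into a finite fully observable game is useful because it lets agents act on a finite public summary of the past. The following definition captures any such summary.

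**Definition 2.** A *public controller* with $N$ memory states consists of a set $Q$ of size $N$, an initial memory, a prescription $\sigma(s,q)$ for each state and memory, and an update kernel $u(q'\mid s,q,a,s')$. Updates use fresh shared randomness, and everyone sees the memory. The controller is an *$\varepsilon$-equilibrium* if no player can gain more than $\varepsilon$ by using any other strategy based on its whole history.

Deviating players have unlimited memory. The shared randomness has no access to private signals, and there is no cheap talk.

### Example: Boasting

A belief game must not let beliefs react to changes of prescription that nobody can observe. Consider a sender who is strong or weak with equal probability, and who either boasts or keeps quiet. Before rescaling, the sender earns 1 for the message that fits its type (boasting fits the strong type), and 3 more in present value if a receiver then accepts. The receiver earns 1 for accepting a strong sender, $-2$ for accepting a weak one, and 0 for refusing.

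Let the strong type always boast, let the weak type boast with probability $1/2$, and let the receiver accept when its belief in strength is at least $2/3$. Suppose beliefs are recomputed from the distributions that the types submit, as in a literal reading of the transition function of Mac Dermed, Isbell, and Weiss. Then this profile is an equilibrium, since more boasting by the weak type would end all acceptance. In the real game the receiver sees only the message, and the weak type raises its payoff from 2 to 3 by always boasting.

This is the familiar effect of commitment in persuasion (Kamenica and Gentzkow 2011). Sokota et al. (2023) study a related failure in zero-sum games. We therefore follow Ouyang et al. and Vasal et al. and compute posteriors from the equilibrium prescription.

## Converting a MGII into a Finite Game

We round each posterior to a nearby grid belief by a public lottery. The lottery must be continuous in the posterior, so that an equilibrium exists. It must be nearly unbiased, so that errors grow like $\sqrt H$ and not like $H$. It must also remain accurate after conditioning on unlikely signals, since a deviating player can make them likely.

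### Rounding Beliefs

We use the Yomdin–Gromov lemma (Gromov 1987), in the form stated by Binyamini and Novikov (2019, §1.1.1).

> Let $X\subseteq[0,1]^m$ be a semialgebraic set of dimension $\mu$, defined by polynomial equations and strict inequalities whose degrees sum to at most $D$. Then $X$ is covered by the images of at most $C(m,D)$ maps $\varphi:(0,1)^\mu\to X$ of class $C^2$, whose partial derivatives of order at most two are bounded by 2.

**Lemma 2.** *For every $\kappa\in(0,1)$ there are sets $G_s\subseteq\mathcal B_s$ with $|G_s|\le C_K\kappa^{-d/2}$, and lotteries $\lambda_s(\cdot\mid\tau)\in\Delta(G_s)$ for $\tau\in\mathcal B_s$, with the following properties.*

1. *The lottery selects only beliefs with the same support as $\tau$. It is continuous in $\tau$ among beliefs with a given support.*
2. *Let $B\subseteq O$ have $\tau(B)>0$, and put $m_B=\sum_g\lambda_s(g\mid\tau)\,g(\cdot\mid B)$. Then*

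$$\mathrm{TV}\big(m_B,\tau(\cdot\mid B)\big)\le\kappa,\qquad \sum_g\lambda_s(g\mid\tau)\,\mathrm{KL}\big(g(\cdot\mid B)\,\|\,m_B\big)\le\kappa.\tag{2}$$

*Proof.* Constants $C$ depend only on $K$. We treat each of the at most $2^K$ supports $F$ separately, and may assume $B\subseteq F$. Let $X$ be the set of beliefs in $\mathcal B_s$ with support $F$, and define

$$\Phi(b)=\Big(\sqrt{b(o\mid B)}\Big)_{o\in B\subseteq F}.$$

The map $\Phi$ is injective and semialgebraic, so $\mu=\dim\Phi(X)\le d$. In coordinates $y_{B,o}$, the set $\Phi(X)$ is defined by

$$y_{B,o}>0,\qquad \sum_oy_{F,o}^2=1,\qquad y_{B,o}^2\sum_{p\in B}y_{F,p}^2=y_{F,o}^2,$$

together with the equations of Lemma 1 in the variables $y_{F,o}^2$. Hence $C$ charts $\varphi$ as above cover $\Phi(X)$.

Fix $\delta\in(0,1/2]$ and divide $[\delta^2,1-\delta^2]$ into $\lceil1/\delta\rceil$ equal intervals. Put into $G_s$ every belief $\Phi^{-1}(\varphi(v))$, where $\varphi$ is a chart and each coordinate of $v$ is an endpoint of an interval. There are at most $C\delta^{-d}$ such beliefs.

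Given $\tau\in X$, choose a chart and a point $w$ with $\varphi(w)=\Phi(\tau)$. Move $w$ to the nearest point of $[\delta^2,1-\delta^2]^\mu$. Then round each coordinate at random to an adjacent endpoint, preserving its mean. The result $v$ satisfies $\|v-w\|_\infty\le2\delta$ and $\|\mathbb Ev-w\|_\infty\le\delta^2$. Let $g=\Phi^{-1}(\varphi(v))$. Then

$$\|\Phi(g)-\Phi(\tau)\|_\infty\le C\delta\ \text{ surely},\qquad |\mathbb E\,g(o\mid B)-\tau(o\mid B)|\le C\delta^2.\tag{3}$$

The first bound holds because $\varphi$ is Lipschitz. The second is Taylor's theorem for $\varphi_{B,o}^2$, whose first two derivatives are bounded.

To obtain continuity, choose finitely many $\tau^k\in X$ whose images form a $\delta^2$-net of $\Phi(X)$. For any $\tau\in X$, mix the lotteries just built for the $\tau^k$, with weights proportional to $(2\delta^2-\|\Phi(\tau)-\Phi(\tau^k)\|_\infty)_+$. This defines a continuous $\lambda_s$, and (3) still holds with a larger $C$.

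By (3), the total variation in (2) is at most $C\delta^2$. For the relative entropy, write $g_o=g(o\mid B)$ and let $r_o>0$ be the largest value of $g_o$ that the lottery can select. Then

$$\mathbb E\,\mathrm{KL}\big(g(\cdot\mid B)\,\|\,m_B\big)\le\mathbb E\sum_{o\in B}\Big(g_o\log\frac{g_o}{r_o}-g_o+r_o\Big)\le\mathbb E\sum_{o\in B}\frac{(g_o-r_o)^2}{r_o}.$$

The gap in the first inequality is $\sum_o\big(m_B(o)\log\frac{m_B(o)}{r_o}-m_B(o)+r_o\big)\ge0$. The second uses $\log x\le x-1$. Each term on the right is at most $4(\sqrt{r_o}-\sqrt{g_o})^2\le C\delta^2$ by (3). Taking $\delta$ to be a small multiple of $\sqrt\kappa$ finishes the proof. ∎

### The Finite Belief Game

Fix $\varepsilon\in(0,1)$ and set

$$\kappa=\frac{\varepsilon^2}{50H},\qquad \eta=\frac{\varepsilon}{2H}.$$

Take the grids and lotteries of Lemma 2, and add $b^0$ to $G_{s^0}$. We define a game $\Gamma$ as follows.

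- The states are the pairs $z=(s,g)$ with $g\in G_s$. They are fully observed.
- The players at $z$ are the types $(i,o_i)$ with $g(o_i)>0$.
- A policy $x$ gives each such type a distribution $x_i(z,o_i)\in\Delta(A_i)$. It is executed as the prescription $\sigma^z_i(\cdot\mid o_i)=(1-\eta)x_i(z,o_i)+\eta\,\mathrm{Unif}(A_i)$. Other types play uniformly.
- After an outcome $(a,s')$, let $\tau_{z,a,s'}$ be the posterior from $(s,g)$ under $\sigma^z$. It lies in $\mathcal B_{s'}$ by Lemma 1. The next state is $(s',g')$ with $g'\sim\lambda_{s'}(\cdot\mid\tau_{z,a,s'})$.
- The utilities $V_i$ and augmented stage payoffs $W_i$ solve

$$V_i(z,o_i)=\sum_{a_i}\sigma_i^z(a_i\mid o_i)\,W_i(z,o_i,a_i),\tag{4}$$

$$W_i(z,o_i,a_i)=\mathbb E\big[(1-\gamma)R_i(s,o,a)+\gamma V_i((s',g'),o_i')\big].\tag{5}$$

In (5) we draw $o_{-i}$ from $g(\cdot\mid o_i)$, then $a_{-i}$ from $\sigma^z_{-i}$, then $(s',o')$ from $P$, and finally $g'$ from the lottery. Since $\sigma^z$ is fully mixed, $o'$ lies in the support of the posterior, and hence of $g'$. So every term is defined. The equations form a $\gamma$-contraction and have a unique solution, with values in $[0,1]$.

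A policy is an *equilibrium of $\Gamma$* if every augmented stage game is in equilibrium, that is, if each $x_i(z,o_i)$ is supported on maximizers of $W_i(z,o_i,\cdot)$. Unlike in an ordinary stochastic game, the transitions are computed from the policy and held fixed when a type considers deviating. Every policy defines a public controller whose memory is the index of $g$ in $G_s$.

**Theorem 1.** *For every MGII with $K$ joint signals and belief dimension $d$, and all $\varepsilon,\gamma\in(0,1)$:*

1. *$\Gamma$ has at most $C_K(\varepsilon\sqrt{1-\gamma})^{-d}$ beliefs per state of the MGII.*
2. *$\Gamma$ has an equilibrium.*
3. *The controller of every equilibrium of $\Gamma$ is an $\varepsilon$-equilibrium of the MGII. The same bound on player $i$'s gain holds when play starts at any state $(s,g)$ of $\Gamma$ with signals drawn from $g$, conditional on any $o_i$ with $g(o_i)>0$.*

*Proof.* Part 1 follows from Lemma 2.

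For part 2, all prescriptions $\sigma^z$ are fully mixed. So the possible outcomes $(a,s')$ and the supports of their posteriors do not depend on $x$. The posteriors and their lotteries are therefore continuous in $x$, and so are $V_i$ and $W_i$. Map $x$ to the set of policies supported on maximizers of the $W_i$ computed from $x$. This correspondence has nonempty convex values and a closed graph, and Kakutani's theorem gives a fixed point.

For part 3, fix an equilibrium, a starting state $z=(s,g)$, a player $i$, a signal $o_i$ with $g(o_i)>0$, and any strategy $\pi_i$. The other players follow the controller. We represent discounting by stopping with probability $1-\gamma$ after the actions of each stage. Utility is then the expected reward at the last stage, and the expected number of stages is $H$.

We compare three laws on finite trajectories. Each starts with $o\sim g(\cdot\mid o_i)$ and chooses actions by the same rules. If play continues, each draws $(s',\hat o)$ from $P$. Write $\tau$ for the controller's posterior, $\lambda$ for its lottery, and $B$ for the set of joint signals whose $i$-th component is $\hat o_i$. The laws differ in how they choose the next signal $o'$ and belief $g'$.

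- Under $\mathbb P^1$, we set $o'=\hat o$ and draw $g'\sim\lambda$. This is the real game.
- Under $\mathbb P^2$, we draw $o'$ given $\hat o$ from a maximal coupling of $\tau(\cdot\mid B)$ and $m_B$. We then draw $g'\sim\lambda$.
- Under $\mathbb P^3$, we draw $o'$ as under $\mathbb P^2$. We then select $g'$ with probability $\lambda(g')\,g'(o'\mid B)/m_B(o')$.

In each case $o_i'=\hat o_i$, and the joint signal stays in the support of the current grid belief. So all three laws are well defined.

*Grid beliefs are exact under $\mathbb P^3$.* We claim that at each stage, given player $i$'s history, the joint signal has law $g(\cdot\mid o_i)$ for the current $g$ and $o_i$. This holds initially. Suppose it holds at some stage. Given also $(a,s',\hat o_i)$, the law of $\hat o\in B$ is proportional to

$$\sum_{o_{-i}}g(o)\,\sigma^z_{-i}(a_{-i}\mid o_{-i})\,P(s',\hat o\mid s,o,a).$$

Multiplying by the constant $\sigma_i^z(a_i\mid o_i)>0$ identifies this with the conditional law under (1) given $(o_i,a,s',\hat o_i)$. By the Markov property at $(s,g)$, it equals $\tau(\cdot\mid B)$. Thus $o'$ has law $m_B$, and $(g',o')$ has law $\lambda(g')g'(o'\mid B)$. This proves the claim.

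The same computation shows that, given player $i$'s history and action, its reward and its next pair $(z',o'_i)$ have the laws used in (5). In equilibrium $W_i(z,o_i,a_i)\le V_i(z,o_i)+\eta$ for every $a_i$. Summing over stages, the payoff of $\pi_i$ under $\mathbb P^3$ is at most $V_i(z,o_i)+\eta H$. If $\pi_i$ follows the controller, this payoff is exactly $V_i(z,o_i)$.

*The three laws are close.* The logarithm of $d\mathbb P^3/d\mathbb P^2$ is the sum over transitions of $\log\big(g'(o'\mid B)/m_B(o')\big)$. These terms take finitely many values, so the sum is integrable. By the joint law just computed and (2), each term has conditional mean at most $\kappa$ under $\mathbb P^3$. Hence $\mathrm{KL}(\mathbb P^3\|\mathbb P^2)\le\kappa H$, and Pinsker's inequality gives

$$\mathrm{TV}(\mathbb P^2,\mathbb P^3)\le\sqrt{\kappa H/2}.$$

Let $E$ be the event that $o'\ne\hat o$ at some transition. Under $\mathbb P^3$ the signal $\hat o$ has conditional law $\tau(\cdot\mid B)$, so (2) gives $\mathbb P^3(E)\le\kappa H$. Every trajectory outside $E$ is at least as likely under $\mathbb P^1$ as under $\mathbb P^2$. Therefore

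$$\mathrm{TV}(\mathbb P^1,\mathbb P^2)\le\mathbb P^2(E)\le\kappa H+\sqrt{\kappa H/2}.$$

It follows that $\mathrm{TV}(\mathbb P^1,\mathbb P^3)\le\kappa H+\sqrt{2\kappa H}\le\varepsilon/4$.

The last reward lies in $[0,1]$. So in the real game $\pi_i$ earns at most $V_i+\eta H+\varepsilon/4$, while following the controller earns at least $V_i-\varepsilon/4$. The gain is at most $\varepsilon$. Averaging over $o_i$ at $(s^0,b^0)$ completes the proof. ∎

When reachable beliefs are products, Lemma 1 makes the exponent at most $\sum_i(|O_i|-1)$, although the full simplex has dimension $\prod_i|O_i|-1$.

## A Matching Lower Bound

**Theorem 2.** *For every $d\ge1$ there are $c_d,\varepsilon_d>0$ with the following property. For all $\gamma\in[1/2,1)$ and $\varepsilon\in(0,\varepsilon_d]$, there is a MGII with $K=d+1$ joint signals in which every $\varepsilon$-equilibrium public controller has at least*

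$$c_d\big(\varepsilon\sqrt{1-\gamma}\big)^{-d}$$

*memory states.*

The game has belief dimension at most $d$, so this matches Theorem 1 up to a factor depending only on $d$. Its number of public states depends on $\varepsilon$ and $\gamma$. We first bound the memory needed to track a posterior, and then build a game that forces the controller to track one. In this section constants $c,C>0$ depend only on $d$.

### Tracking a Posterior

Fix $h\in(0,1)$ and put $\beta=1-h$. Let $\theta$ be uniform on $\Theta=\{0,\dots,d\}$. Given $\theta$, the observations $Y_1,Y_2,\ldots\in\mathbb R^d$ are independent copies of

$$Y=\sqrt r\,\mathcal N+r\big(e_\theta-\tfrac12\mathbf 1\big).$$

Here $r$ is exponential with mean $h$, $\mathcal N$ is an independent standard Gaussian vector, $e_0=0$, and $e_1,\dots,e_d$ is the standard basis. Write $\mathbb P_j$ for the law given $\theta=j$, and $\mathbb P$ for the unconditional law. The likelihood ratio of $\theta=j$ to $\theta=0$ at an observation $y$ is $e^{y_j}$, since this is true for each value of $r$.

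Let $T$ be an independent time with $\mathbb P(T=t)=h\beta^{t-1}$ for $t\ge1$, and put $\Lambda=Y_1+\dots+Y_T$. The posterior of $\theta$ at time $T$ is $\tau=\psi(\Lambda)$, where

$$\psi(y)=\frac{(1,e^{y_1},\dots,e^{y_d})}{1+\sum_je^{y_j}}.$$

We use hats for characteristic functions under $\mathbb P_0$. With $\Omega(\xi)=\frac12|\xi|^2+\frac{\mathrm i}2\sum_j\xi_j$, direct calculation gives

$$\widehat Y=\frac1{1+h\Omega},\qquad \widehat\Lambda=\frac1{1+\Omega}.\tag{6}$$

Thus the $\mathbb P_0$-law of $\Lambda$ does not depend on $h$. It is the law of $Y$ when $r$ has mean one, so it has a density $p_\Lambda$ and finite second moments.

An *$N$-state machine* starts in a special state $q_0=*$. At each time $t\ge1$ it draws $q_t$ from a fixed kernel given $(q_{t-1},Y_t)$, with values in a set of $N$ states that excludes $*$.

We need two classical inequalities.

- A real martingale with $f_0=0$ satisfies $\mathbb P\big(\sum_k(f_{k+1}-f_k)^2>u^2\big)\le3\sup_k\mathbb E|f_k|/u$ for $u>0$ (Burkholder 1973).
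- Suppose $|\partial^\alpha m(\xi)|\le C|\xi|^{-|\alpha|}$ for all $|\alpha|\le\lfloor d/2\rfloor+1$. Then the operator $\mathcal T$ with Fourier multiplier $m$ satisfies $\mathrm{vol}\{|\mathcal T\phi|>u\}\le C'\|\phi\|_1/u$ for $\phi\in L^1\cap L^2$. This is the Mikhlin–Hörmander theorem (Grafakos 2014, Theorem 6.2.7).

Step 3 below combines the second inequality with positivity to obtain an $L^1$ estimate. That idea is taken from De Philippis and Rindler (2016).

**Lemma 3.** *There are $c,\varepsilon_0>0$, depending only on $d$, such that the following holds for $0<\varepsilon\le\varepsilon_0$. If an $N$-state machine and a function $f$ satisfy $\mathbb E\|\tau-f(q_T)\|_1\le\varepsilon$, then $N\ge c(\varepsilon\sqrt h)^{-d}$.*

*Proof.* Discard states that are never reached. Label each remaining state by the vector $\ell(q)\in\mathbb R^d$ with

$$\ell_j(q)=\log\frac{\mathbb P_j(q_T=q)}{\mathbb P_0(q_T=q)},$$

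and put $\ell(*)=0$. The labels are finite because the observation laws are mutually absolutely continuous. Define

$$X_t=\ell(q_t),\qquad Z_t=X_{t-1}+Y_t,\qquad D_t=Z_t-X_t.$$

Thus $D_t$ is the rounding error at time $t$. We write $X,Z,D$ for the values at time $T$, and use superscripts for their coordinates. We will show that $Z$ is usually very close to a label, although its law is spread over a set of constant volume.

Let $\mathcal F_k$ be generated by $q_T$ and the last $l=\min(k,T)$ transitions, including their states and observations. Consider such a record that begins in a state $q\ne*$. Its density under $\mathbb P_j$ is the product of its observation densities, its machine transition probabilities, and the factor

$$\sum_{t\ge1}h\beta^{t+l-1}\,\mathbb P_j(q_t=q)=\beta^l\,\mathbb P_j(q_T=q).$$

For a record that begins in $*$, this factor is $h\beta^{l-1}$ for every $j$. The vector of log-likelihood ratios of $\mathcal F_k$ is therefore

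$$L_k=X_{T-l}+Y_{T-l+1}+\dots+Y_T.$$

We have $L_0=X$, $L_1=Z$, and $L_k=\Lambda$ for $k\ge T$. Also $L_{k+1}-L_k=D_{T-k}$ for $k<T$. Likelihood ratios form a $\mathbb P_0$-martingale, so

$$\mathbb E_0\,e^{X^j}=1,\qquad \mathbb E_0\big[e^{D^j}\mid q_T\big]=1.\tag{7}$$

The posteriors $M_k=\psi(L_k)$ form a $\mathbb P$-martingale with limit $\tau$. Since $M_0=\mathbb E[\tau\mid q_T]$, Jensen's inequality gives $\mathbb E\|M_0-f(q_T)\|_1\le\varepsilon$, and then

$$\sup_k\mathbb E\|M_k-M_0\|_1\le\mathbb E\|\tau-M_0\|_1\le2\varepsilon.\tag{8}$$

*Step 1: the rounding error is usually small.* Apply Burkholder's inequality and Doob's maximal inequality to each coordinate of $M_k-M_0$, and use $\mathbb P_0\le(d+1)\mathbb P$. With $\mathbb P_0$-probability at least $0.99$,

$$\sum_k|M_{k+1}-M_k|^2\le C\varepsilon^2\quad\text{and}\quad\sup_k|M_k-\tau|\le C\varepsilon.$$

With $\mathbb P_0$-probability at least $0.99$, every coordinate of $\tau=\psi(\Lambda)$ is at least some constant $c$. If both events occur and $\varepsilon_0$ is small, every coordinate of every $M_k$ is at least $c/2$. On that region $\psi^{-1}$ is Lipschitz. So there is a constant $C_1$ such that

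$$\sum_{t\le T}|D_t|^2\le C_1^2\varepsilon^2$$

on an event of $\mathbb P_0$-probability at least $0.98$.

Put $\rho=4C_1\varepsilon\sqrt h$. On this event at most $1/(16h)$ times $t\le T$ have $|D_t|>\rho$. The time $T$ is independent of the sequence $(D_t)$, and it satisfies $\mathbb P(T=t)=h\,\mathbb P(T\ge t)$ and $\mathbb ET^2\le2/h^2$. Using Cauchy–Schwarz off the event,

$$\mathbb P_0(|D|>\rho)=h\,\mathbb E_0\#\{t\le T:|D_t|>\rho\}\le\frac1{16}+\sqrt{2\cdot0.02}<\frac12.\tag{9}$$

*Step 2: little information is lost.* Under $\mathbb P_0$, the variable $X_{T-1}$ is independent of $Y_T$. Since $T$ is memoryless, its law is $h\delta_0+\beta\,\mathrm{Law}(X)$. Also $\mathbb E_0Y=h\,\mathbb E_0\Lambda$. Hence $\mathbb E_0[-D]=h\,\mathbb E_0[X-\Lambda]$. Define

$$\chi(D)=\sum_j\big(e^{D^j}-1-D^j\big)\ge0,\qquad \zeta=\sum_j\mathbb E_0[X^j-\Lambda^j].$$

By (7),

$$\mathbb E_0\,\chi(D)=h\zeta.\tag{10}$$

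We claim that $\zeta\to0$ as $\varepsilon\to0$, uniformly over $h$ and the machine. The $\mathbb P_0$-law of $\Lambda$ is fixed and $\psi^{-1}$ is continuous on the open simplex. So (8) shows that $X-\Lambda\to0$ in $\mathbb P_0$-probability, uniformly. By (7) and the inequality $x_+^2\le2e^x$, the variables $(X^j-\Lambda^j)_+$ are uniformly bounded in $L^2(\mathbb P_0)$. Their means therefore tend to zero uniformly. Since $\zeta\ge0$ by (10), the claim follows.

*Step 3: $Z$ has nearly the law of $\Lambda$.* The law of $X_{T-1}$ and (6) give $(1+h\Omega)\widehat Z=h+\beta\widehat X$. Since $1+h\Omega=\beta+h(1+\Omega)$, this rearranges to

$$\widehat Z-\widehat\Lambda=-\frac\beta h\cdot\frac{\widehat Z-\widehat X}{1+\Omega}.\tag{11}$$

By (7),

$$\widehat Z(\xi)-\widehat X(\xi)=\mathbb E_0\Big[e^{\mathrm i\xi\cdot(X+D)}-e^{\mathrm i\xi\cdot X}-\mathrm i\sum_j\xi_j\big(e^{D^j}-1\big)e^{\mathrm i\xi\cdot X}\Big].$$

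When $|D|>1$, the coefficients $1$ and $|e^{D^j}-1|$ in this integrand are at most $C\chi(D)$. When $|D|\le1$, Taylor's formula rewrites the integrand as

$$-\int_0^1(1-v)(\xi\cdot D)^2e^{\mathrm i\xi\cdot(X+vD)}\,dv-\mathrm i\sum_j\xi_j\big(e^{D^j}-1-D^j\big)e^{\mathrm i\xi\cdot X},$$

and here $|D|^2\le C\chi(D)$. Collecting the coefficients of each monomial $\xi^\alpha$ and using (10) and (11), we obtain

$$\widehat Z-\widehat\Lambda=\sum_{|\alpha|\le2}\frac{\xi^\alpha}{1+\Omega(\xi)}\,\widehat\mu_\alpha,$$

where the $\widehat\mu_\alpha$ are Fourier transforms of complex measures of total variation at most $C\zeta$.

Each multiplier $\xi^\alpha/(1+\Omega)$ is a rational function of degree at most zero, and $|1+\Omega|\ge1+|\xi|^2/2$. It therefore satisfies the Mikhlin–Hörmander condition. The variable $Z$ has a density $p_Z$, because $Y_T$ does. Convolve the identity with a Gaussian, apply the weak-type bound, and let the variance of the Gaussian tend to zero. The smoothed densities converge in $L^1$, so

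$$\mathrm{vol}\{|p_Z-p_\Lambda|>u\}\le C\zeta/u\qquad\text{for all }u>0.$$

Since $p_Z\ge0$, the total variation distance between the two laws is

$$\int(p_\Lambda-p_Z)_+\le\int\min(p_\Lambda,u)+\sup_{\mathrm{vol}(E)\le C\zeta/u}\int_Ep_\Lambda.$$

Fix $u$ so that the first term is at most $1/8$. By Step 2, the second is at most $1/8$ when $\varepsilon_0$ is small. Both choices depend only on $d$. The distance is thus at most $1/4$.

*Step 4: counting labels.* Let $U$ be the union of the balls of radius $\rho$ around the at most $N$ possible values of $X$. By (9), $\mathbb P_0(Z\in U)\ge1/2$. By Step 3, $\mathbb P_0(\Lambda\in U)\ge1/4$. Since $p_\Lambda$ is a fixed integrable function, $\mathrm{vol}(U)\ge c$. But $\mathrm{vol}(U)\le CN\rho^d$, which proves the lemma. ∎

### The Betting Game

*Proof of Theorem 2.* Use the observations above with $h=1-\gamma^3\le3(1-\gamma)$. For a finite partition of $\mathbb R^d$, let $\tilde\tau$ be the posterior of $\theta$ given $T$ and the cells containing $Y_1,\dots,Y_T$. Along refining partitions that generate the Borel sets, $\tilde\tau\to\tau$ in $L^1$ by martingale convergence. Fix a partition with $\mathbb E\|\tilde\tau-\tau\|_1\le\varepsilon$.

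We define a MGII as follows.

- Nature has signal set $\Theta$ and one action. A *forecaster* chooses $j\in\Theta$, and a *critic* chooses $B\subseteq\Theta$. These two players have no private signals.
- The states are *start*, *hub*, *bet*, one state for each cell, and absorbing states $w\in\{-1,0,1\}$.
- From *start*, nature's signal $\theta$ is drawn uniformly and then never changes. The state moves to the cell of the first observation.
- From a cell the state moves to *hub*. From *hub* it moves to the cell of a new observation with probability $\gamma$, and otherwise to *bet*.
- From *bet* it moves to $w=\mathbf 1[\theta\in B]-\mathbf 1[j\in B]$. Actions matter nowhere else.
- The critic's reward is $(1+w)/2$ in absorbing state $w$ and $1/2$ elsewhere. The forecaster's reward is one minus the critic's, and nature's is zero.

The Markov property holds because, for each player $i$, either $o_i$ or $o'_{-i}$ is constant.

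Exactly $t$ observations occur with probability $(1-\gamma)\gamma^{t-1}$, and absorption then happens at stage $2t+2$. We have

$$(1-\gamma)\gamma^{t-1}\gamma^{2t+2}=\omega\,h\beta^{t-1},\qquad \omega=\frac{\gamma^4}{1+\gamma+\gamma^2}\ge\frac1{28}.$$

So the critic's utility is $\frac12+\frac\omega2\mathbb Ew$, where in this and all later expectations the number of observations has the law of $T$.

Take an $\varepsilon$-equilibrium controller with $N$ memory states, and let $q_t$ be its memory at the $t$-th visit to *hub*. Actions depend only on the state and the memory, so $(q_t)$ is an $N$-state machine. Let $\pi\in\Delta(\Theta)$ be the forecaster's prescribed distribution at *bet*. Given $T$ and the observed cells, $\theta$ is independent of the memories and actions up to the bet.

The forecaster can follow the controller until *bet* and then draw $j$ from $\tilde\tau$. This makes $\mathbb Ew=0$. So under the controller the critic's utility is at most $\frac12+\varepsilon$.

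The critic sees the memory and therefore knows $\pi$. It can follow the controller until *bet* and then choose $B=\{j:\tilde\tau(j)>\pi(j)\}$. This earns $\frac12+\frac\omega4\mathbb E\|\tilde\tau-\pi\|_1$, which must be at most $\frac12+2\varepsilon$. Hence

$$\mathbb E\|\tau-\pi\|_1\le8\varepsilon/\omega+\varepsilon\le225\varepsilon.$$

Given $q_T$, the distribution $\pi$ is independent of $\tau$. By Jensen's inequality, $f(q)=\mathbb E[\pi\mid q_T=q]$ satisfies $\mathbb E\|\tau-f(q_T)\|_1\le225\varepsilon$. For $\varepsilon\le\varepsilon_0/225$, Lemma 3 gives

$$N\ge c\big(225\,\varepsilon\sqrt{3(1-\gamma)}\big)^{-d}.\qquad∎$$

The same proof applies if the controller sends correlated private recommendations drawn afresh from a distribution depending on $(s,q)$. Both deviations ignore the recommendation at *bet*, and $\pi$ becomes the forecaster's marginal. So correlated equilibria of the stage games do not avoid the bound.

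## Conclusion

Every discounted MGII converts into a finite belief game that has an equilibrium, and with a shared random variable each of its equilibria is an $\varepsilon$-equilibrium of the original game. For a fixed number $K\ge2$ of joint signals, $\gamma\ge1/2$ and small $\varepsilon$, the worst-case number of public memory states is

$$\Theta_K\Big(\big(\varepsilon\sqrt{1-\gamma}\big)^{-(K-1)}\Big).$$

The upper bound improves when beliefs have lower dimension. The guarantee bounds expected gains from every starting state and type, and does not assert near-optimal play after every unlikely history. We have not optimized the constant $C_K$. Finding equilibria of the finite game efficiently, and selecting among them, are natural next problems.

## References

Berg, T.; Ordentlich, O.; and Shayevitz, O. 2024. Statistical inference with limited memory: A survey. arXiv:2312.15225.

Binyamini, G., and Novikov, D. 2019. Complex cellular structures. *Annals of Mathematics* 190. arXiv:1802.07577.

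Braverman, M.; Garg, S.; and Woodruff, D. P. 2020. The coin problem with applications to data streams. In *FOCS*.

Burkholder, D. L. 1973. Distribution function inequalities for martingales. *Annals of Probability* 1.

De Philippis, G., and Rindler, F. 2016. On the structure of $\mathcal A$-free measures and applications. *Annals of Mathematics* 184.

Grafakos, L. 2014. *Classical Fourier Analysis*, 3rd ed. Springer.

Gromov, M. 1987. Entropy, homology and semialgebraic geometry. *Astérisque* 145–146.

Hellman, M. E., and Cover, T. M. 1970. Learning with finite memory. *Annals of Mathematical Statistics* 41.

Kamenica, E., and Gentzkow, M. 2011. Bayesian persuasion. *American Economic Review* 101.

Liu, X., and Zhang, K. 2023. Partially observable multi-agent reinforcement learning with information sharing. arXiv:2308.08705.

Lovejoy, W. S. 1991. Computationally feasible bounds for partially observed Markov decision processes. *Operations Research* 39.

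Mac Dermed, L.; Isbell, C. L.; and Weiss, L. 2011. Markov games of incomplete information for multi-agent reinforcement learning. In *AAAI Workshop on Interactive Decision Theory and Game Theory*.

Nayyar, A.; Gupta, A.; Langbort, C.; and Başar, T. 2014. Common information based Markov perfect equilibria for stochastic games with asymmetric information: Finite games. *IEEE Transactions on Automatic Control* 59.

Nowak, A. S., and Raghavan, T. E. S. 1992. Existence of stationary correlated equilibria with symmetric information for discounted stochastic games. *Mathematics of Operations Research* 17.

Ouyang, Y.; Tavafoghi, H.; and Teneketzis, D. 2017. Dynamic games with asymmetric information: Common information based perfect Bayesian equilibria and sequential decomposition. *IEEE Transactions on Automatic Control* 62.

Sang, L., and Maheshwari, C. 2026. Nash approximation gap in truncated infinite-horizon partially observable Markov games. arXiv:2604.05131.

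Sokota, S.; D'Orazio, R.; Ling, C. K.; Wu, D. J.; Kolter, J. Z.; and Brown, N. 2023. Abstracting imperfect information away from two-player zero-sum games. In *ICML*.

Tang, D.; Subramanian, V.; and Teneketzis, D. 2024. Information compression in dynamic games. arXiv:2407.12318.

Tang, D.; Tavafoghi, H.; Subramanian, V.; Nayyar, A.; and Teneketzis, D. 2023. Dynamic games among teams with delayed intra-team information sharing. *Dynamic Games and Applications* 13.

Vasal, D.; Sinha, A.; and Anastasopoulos, A. 2019. A systematic process for evaluating structured perfect Bayesian equilibria in dynamic games with asymmetric information. *IEEE Transactions on Automatic Control* 64.
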